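\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rd}{\mathrm d}

\title{Unavoidable Mode Collapse in Diffusion Models\\ and the Optimality of Classifier-Free Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance sharpens the samples of a diffusion model, but it also exaggerates their features and concentrates them on a small share of the modes. Many samplers have been designed to keep the first effect without the other two. We prove that this is impossible in general, and that guidance can lose as little as any sampler. We use the model of Pfrommer et al., in which the conditional distribution is a Gaussian mixture and the unconditional one is a single Gaussian, without their assumption that the means lie on an ellipsoid. For means in a thin shell, across which the squared norm varies by $2\Delta$, the least worst-case Kullback--Leibler error with which an efficient sampler can divide the variance of every mode by $\gamma$ is $(1+o(1))(\gamma-1)\Delta$. This error is caused by mode collapse, and guidance with its noise scaled by $\sqrt\gamma$ attains the minimum. For exponentially many random Gaussian means, we show that a sampler with subexponential resources can only sharpen modes whose norm exceeds an explicit threshold, and these form an exponentially small fraction. We solve limited-interval guidance in this setting and find a phase transition at which it meets the threshold exactly. Guidance with an exact unconditional model never reaches the sharp phase.
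\end{abstract}

\section{Introduction}

Conditional diffusion models are almost always sampled with classifier-free guidance \citep{ho}. Guidance improves individual samples at a familiar cost: features become exaggerated and modes disappear. Guidance intervals \citep{kyn}, autoguidance \citep{karras}, particle correctors \citep{skreta} and score rescaling \citep{xu} all aim at a better exchange between fidelity and diversity.

Existing theory explains why particular guided samplers lose diversity \citep{wu,chid,jin,ventura}. It leaves open whether the loss is a defect of those samplers, or a cost that every way of using the trained model must incur.

A recent observation of \citet{pfrommer} makes this question precise. They take the conditional distribution to be a Gaussian mixture whose means have a common radius, and the unconditional distribution to be one Gaussian at the center. The guided flow then carries $\Nor(0,\gamma I)$ exactly to a magnified mixture. After division by $\gamma$, this is the original mixture with the same means, the same weights, and every variance divided by $\gamma$. So on a sphere, fidelity can be raised at no cost in diversity. We show that the sphere is more than a convenience of their analysis. Away from it, sharpening forces collapse on every efficient sampler in the worst case, by an amount that we determine. Appendix~\ref{app:prior} reviews related work in more detail.

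\textbf{Contributions.}
\begin{enumerate}
\item We extend the guided density of \citet{pfrommer} to arbitrary means. If their squared norms vary by at most $2\Delta$, guidance distorts the sharpened mixture by a factor of at most $e^{(\gamma-1)\Delta}$, whatever the dimension and the number of modes (Theorem~\ref{thm:density}).
\item We prove that for thin shells the exponent $(\gamma-1)\Delta$ is optimal, including its constant, among all efficient samplers that query the model's scores and likelihoods (Theorem~\ref{thm:minimax}). To our knowledge this is the first limit on the fidelity--diversity trade-off that holds for all inference-time methods, and the first proof that a form of guidance is optimal among them.
\item For random Gaussian means we find the exact amounts of feature magnification and mode collapse that sharp samples require (Theorem~\ref{thm:random}). Limited-interval guidance attains both (Theorem~\ref{thm:interval}). It fails if the unconditional model is exact (Corollary~\ref{cor:exact}), which confirms a suggestion of \citet{pfrommer} in this model.
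\end{enumerate}

\section{Diffusion Preliminaries}

\textbf{Notation:} The dimension is $n$, and asymptotic statements refer to $n\to\infty$. The letter $c$ denotes a positive constant that may change from line to line and depends only on parameters declared fixed.

We whiten and center the model of \citet{pfrommer}, so that their $\Sigma$ is $I$ and their $\bar\mu$ is $0$. The unconditional distribution is $\Nor(0,I)$. The conditional distribution is
\[
p=\sum_{k=1}^K\pi_k\Nor(\mu_k,I),
\]
with arbitrary means $\mu_k\in\R^n$, which we call its \emph{modes}. For $\theta\in\R^n$ and $\tau\ge0$ define
\begin{equation}
f_{\theta,\tau}(x)=e^{\theta^\top x-\tau\|x\|^2/2},\qquad
Z(\theta,\tau)=\sum_k\pi_kf_{\theta,\tau}(\mu_k),\qquad
w_k(\theta,\tau)=\frac{\pi_kf_{\theta,\tau}(\mu_k)}{Z(\theta,\tau)}.
\end{equation}
The \emph{denoiser} is $m=\sum_kw_k\mu_k=\nabla_\theta\log Z$, and we write $M=\sum_kw_k\|\mu_k\|^2$. At signal level $\alpha\in[0,1]$, the variance-preserving interpolant has density $\Nor(x;0,I)Z(\alpha x,\alpha^2)$ and velocity $\dot\alpha\,m(\alpha x,\alpha^2)$. The unconditional velocity is zero. Thus the trained model supplies $Z$ and $m$ for $\tau\le1$. Our time variables run from noise ($0$) to data ($1$).

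\begin{proposition}[Stochastic sampler, \citealp{eam}]\label{prop:sl}
The diffusion $\rd\theta_\tau=m(\theta_\tau,\tau)\rd\tau+\rd B_\tau$ preserves the family of laws $\sum_k\pi_k\Nor(\tau\mu_k,\tau I)$: if $\theta_\tau$ has this law at one time $\tau\ge0$, it has it at all later times.
\end{proposition}

Run from $\theta_0=0$ until $\tau=1$, this diffusion is the continuous-time DDPM sampler for $p$.

\begin{definition}[Guided Samplers]
The guided flow and the guided diffusion with strength $\gamma\ge1$ and noise variance $\varsigma$ are
\begin{align}
\tfrac{\rd}{\rd\alpha}x_\alpha&=\gamma\,m(\alpha x_\alpha,\alpha^2),& x_0&\sim\Nor(0,\varsigma I),\label{eq:ode}\\
\rd\theta_\tau&=\gamma\,m(\theta_\tau,\tau)\,\rd\tau+\sqrt\varsigma\,\rd B_\tau,&\theta_0&=0.\label{eq:sde}
\end{align}
Their outputs are $x_1$ and $\theta_1$. Standard guidance has $\varsigma=1$. We call the choice $\varsigma=\gamma$ \emph{noise-matched guidance}.
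\end{definition}

We compare guidance with every other way of using the model.

\begin{definition}[Sampler with Budget $N$]\label{def:budget}
A sampler with budget $N$ is a randomized algorithm that makes at most $N$ adaptive queries $(\theta,\tau)\in\R^n\times[0,1]$ and outputs a point of $\R^n$. Each query returns $(\log Z(\theta,\tau),m(\theta,\tau))$ plus independent $\Nor(0,N^{-2}I)$ noise. Computation is unrestricted. The sampler may know the class or the distribution from which the mixture is drawn.
\end{definition}

A polynomial budget means polynomially many evaluations, each with inverse-polynomial error, at arbitrary points. This covers guidance with any schedule or nonlinearity, guidance against a blurred copy of the model, Langevin and particle correctors, score rescaling, and likelihood-based search.

\begin{definition}[Sharpness]
The \emph{sharpened mixture} is $p^{(\gamma)}=\sum_k\pi_k\Nor(\mu_k,I/\gamma)$. A nonzero point $x$ \emph{resolves} the mode $\mu_k$ \emph{at level} $\chi$ if $\cos\angle(x,\mu_k)\ge\chi$.
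\end{definition}

\paragraph{Motivation for our model of fidelity.} We regard the modes as clean data and the unit covariance as the blur of an imperfect model. Sampling $p^{(\gamma)}$ reduces the blur and changes nothing else. \citet{xu} call this task local temperature scaling. Resolving a mode is a weaker, per-sample requirement, and it is unaffected by rescaling the output. Among $e^{nR}$ modes with random directions, any fixed point resolves one by chance at levels below
\[
\chi_R:=\sqrt{1-e^{-2R}},
\]
so only levels above $\chi_R$ indicate that a mode has been found.

\section{Optimal Trade-offs between Fidelity and Mode Collapse}

All proofs are in Appendix~\ref{app:proofs}. We measure the failure of the common-radius condition by the \emph{shell width}
\[
\Delta(p):=\tfrac12\bigl(\max_k\|\mu_k\|^2-\min_k\|\mu_k\|^2\bigr).
\]

\begin{theorem}[Guided Density for Arbitrary Means]\label{thm:density}
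The output of the noise-matched guided flow has density
\begin{equation}\label{eq:density}
q(x)=\sum_k\pi_k\,\Nor(x;\gamma\mu_k,\gamma I)\,
\exp\Bigl(\frac{\gamma-1}2\bigl(\|\mu_k\|^2-\bar M(x)\bigr)\Bigr),
\end{equation}
where $\bar M(x)=\int_0^1 2\alpha M(\alpha x_\alpha,\alpha^2)\,\rd\alpha$ along the trajectory that ends at $x$. If $X$ is the output of either noise-matched sampler, the density $q_\gamma$ of $X/\gamma$ satisfies
\begin{equation}\label{eq:sandwich}
e^{-(\gamma-1)\Delta(p)}\le q_\gamma(x)/p^{(\gamma)}(x)\le e^{(\gamma-1)\Delta(p)}\qquad\text{for all }x.
\end{equation}
\end{theorem}

\textbf{Interpretation:} The density of the standard guided flow is \eqref{eq:density} multiplied by $\gamma^{n/2}\exp(-\frac{\gamma-1}{2\gamma}\|x_0\|^2)$, the ratio of the two initial densities. For $\Delta(p)=0$ this is the formula of \citet{pfrommer}. Guidance therefore reweights modes in two ways. The factor they found is removed by matching the noise. The second factor, visible in \eqref{eq:density}, favors modes of large norm. Our main result is that no efficient sampler can remove it.

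\subsection{Guidance is minimax optimal on thin shells}

Fix $v>0$, and let $\mathcal P_\Delta$ be the class of mixtures with $vn\le\|\mu_k\|^2\le vn+2\Delta$ for all $k$. If $\Delta=o(n)$, a sample of $p^{(\gamma)}$ resolves its own mode, with probability $1-e^{-cn}$, at any fixed level below
\[
\chi(\gamma):=\sqrt{v\gamma/(1+v\gamma)}.
\]

\begin{theorem}[Optimality of Guidance]\label{thm:minimax}
Fix $v>0$ and $\gamma>1$. Suppose that $\Delta=o(n)$, $N\ge n^4$ and $\log N=o(\Delta)$.
\begin{enumerate}[label=(\alph*)]
\item Let $\mathcal A(p)$ denote the output law of a sampler $\mathcal A$ on the mixture $p$. Then
\[
\inf_{\mathcal A\text{ of budget }N}\ \sup_{p\in\mathcal P_\Delta}\KL\bigl(\mathcal A(p)\,\|\,p^{(\gamma)}\bigr)=(1+o(1))\,(\gamma-1)\Delta .
\]
This value is attained by $n^4$ Euler steps of the noise-matched guided diffusion, followed by division by $\gamma$.
\item For every fixed $\varepsilon\in(0,\min\{1,\gamma-1\})$ there are a fixed level $\chi<\chi(\gamma)$, a random equal-weight mixture in $\mathcal P_\Delta$, and a set $S$ of its modes with the following properties. With probability $1-o(1)$,
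\[
|S|/K\le e^{-(\gamma-1-\varepsilon)\Delta}.
\]
Uniformly over samplers with budget $N$, the probability that the output resolves a mode outside $S$ at level $\chi$ is $o(1)$.
\end{enumerate}
\end{theorem}

\textbf{Interpretation:} In part (b), a sampler must either return points that are less sharp than required or collapse onto $S$. The set $S$ is the same for all samplers. Guidance never does substantially worse. By \eqref{eq:sandwich}, on any mixture in $\mathcal P_\Delta$ and for any set of modes of total weight at most $e^{-(\gamma-1+\varepsilon)\Delta}$, its output resolves a mode outside that set with probability $1-o(1)$.

\textbf{Approach Sketch:} We place almost all modes on the inner sphere of the shell, and the set $S$ on the outer sphere. If $\|\theta\|$ is small, the denoiser averages so many modes that it reveals none of them. Isolating one mode requires a $\theta$ of the size that is typical at time $\tau\approx\gamma$. The norm penalty $\tau\|\mu_k\|^2/2$ would then put the two spheres on an equal footing, but the model only offers $\tau\le1$. The missing penalty favors the outer sphere by the factor $e^{(\gamma-1)\Delta}$. So every query strong enough to isolate a mode is answered by $S$.

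The restriction on the budget is necessary, and it has the right order.

\begin{proposition}[Exponential Budgets]\label{prop:large}
Fix $v>0$ and $\gamma>1$, and suppose that $\log n=o(\Delta)$ and $\Delta=o(n)$. For a constant $C=C(\gamma)$, some sampler with budget $e^{C\Delta}$ satisfies $\sup_{p\in\mathcal P_\Delta}\KL(\mathcal A(p)\|p^{(\gamma)})=o(1)$.
\end{proposition}

\subsection{Exact magnification and collapse for random mixtures}\label{sec:random}

The same obstruction appears in the most familiar high-dimensional model. Fix $v>0$ and
\[
R>R_0:=\tfrac12\log(1+v).
\]
Let $p$ have $K=\lceil e^{nR}\rceil$ equally weighted modes, drawn independently from $\Nor(0,vI)$. Probabilities in this subsection include this draw. The rate $R_0$ is the capacity of the Gaussian channel, so $R>R_0$ says that the model is too blurry for an unguided sample to identify its mode. Define
\[
\rho_*:=1+2(R-R_0),\qquad H(\rho):=R-\tfrac12(\rho-1-\log\rho).
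\]
A typical mode has squared norm close to $vn$. For $\rho>1$, the Chernoff bound shows that with high probability at most $e^{n(H(\rho)+o(1))}$ modes have squared norm above $\rho vn$.

\begin{theorem}[Magnification and Collapse Are Necessary]\label{thm:random}
Fix $\rho\in(1,\rho_*)$ and $\chi\in(\chi_R,1)$. There is $c>0$ such that, for large $n$ and every sampler with budget at most $e^{cn}$, the probability that the output resolves at level $\chi$ a mode with $\|\mu_k\|^2\le\rho vn$ is at most $e^{-cn}$.
\end{theorem}

Sharp samples are thus confined to modes whose norm is magnified by at least $\sqrt{\rho_*}-o(1)$. The exponential growth rate of the number of such modes is at most
\begin{equation}\label{eq:rate}
H(\rho_*)=R_0+\tfrac12\log\bigl(1+2(R-R_0)\bigr)<R.
\end{equation}

We now show that both limits are attained by limited-interval guidance \citep{kyn} with standard noise. Fix $\tau_1\in(0,1)$. Let $X$ be the output of \eqref{eq:sde} with $\varsigma=1$, with strength $\gamma$ on $[0,\tau_1]$ and strength $1$ afterwards. Put
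\begin{equation}\label{eq:rho}
\rho_\gamma:=\frac{(1+v\tau_1)^{2\gamma-2}+(2\gamma-2)/(1+v\tau_1)}{2\gamma-1},\qquad
\kappa:=\frac{1-1/\rho_\gamma}{v},\qquad
\pi_k^\kappa:=\frac{e^{\kappa\|\mu_k\|^2/2}}{\sum_je^{\kappa\|\mu_j\|^2/2}}.
\end{equation}
The function $\gamma\mapsto\rho_\gamma$ is continuous and strictly increasing from $1$ to $\infty$.

\begin{theorem}[Closed Form and Phase Transition]\label{thm:interval}
Fix $\gamma\ge1$ with $\rho_\gamma<1+2R-\log(1+v\tau_1)$. The law of $X$ given the modes is within expected total variation distance $e^{-cn}$ of
\begin{equation}\label{eq:closed}
\sum_k\pi_k^\kappa\,\Nor\bigl((1+\kappa)\mu_k,(1+\kappa)I\bigr).
\end{equation}
Let $\hat X=m(X,1)$ be the result of a final denoising step.
\begin{enumerate}[label=(\alph*)]
\item If $\rho_\gamma<\rho_*$, then for each fixed $\chi\in(\chi_R,1)$ the probability that $X$ or $\hat X$ resolves any mode at level $\chi$ is at most $e^{-cn}$.
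\item If $\rho_\gamma>\rho_*$, then $X$ can be coupled with an index $k\sim\pi^\kappa$ so that, with probability $1-o(1)$,
\[
\|\hat X-\mu_k\|\le e^{-cn},\qquad \|\mu_k\|^2=(\rho_\gamma+o(1))vn,\qquad \pi^\kappa_k=e^{-n(H(\rho_\gamma)+o(1))}.
\]
\end{enumerate}
\end{theorem}

\textbf{Interpretation:} Let $\gamma_c$ solve $\rho_{\gamma_c}=\rho_*$. Since $\tau_1<1$, the hypothesis holds in a neighborhood of $\gamma_c$. Below $\gamma_c$, samples resolve modes no better than chance. Above it, they are clean modes, spread nearly uniformly over $e^{nH(\rho_\gamma)}$ of them. A polynomial budget reproduces this behavior up to an error $o(1)$ (Lemma~\ref{lem:euler}). As $\gamma\downarrow\gamma_c$, guidance therefore has the least magnification and the largest diversity exponent of all samplers that produce sharp outputs with subexponential budget.

For example, take $v=1$ and $K=2^n$. Only about $2^{0.88n}$ modes can be generated sharply, and their norms are at least $30\%$ above the typical value. With $\tau_1=1/2$, guidance reaches these limits at $\gamma_c\approx3.3$.

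\citet{pfrommer} suggest that the fidelity gain of guidance depends on the unconditional model being coarse. This is true here. Suppose that the unconditional distribution is instead the exact marginal $\lambda p+(1-\lambda)p'$. Here $\lambda$ is the probability of the class, and $p'$ is any finite mixture of unit-covariance Gaussians, which may depend on $p$. If $m^{\mathrm u}$ is the denoiser of this marginal, the guided diffusion is
\begin{equation}\label{eq:exact}
\rd\theta_\tau=\bigl[m+(\gamma(\tau)-1)(m-m^{\mathrm u})\bigr](\theta_\tau,\tau)\,\rd\tau+\rd B_\tau,\qquad\theta_0=0.
\end{equation}

\begin{corollary}[An Exact Unconditional Model Does Not Sharpen]\label{cor:exact}
Suppose that $1\le\gamma(\tau)\le\Gamma$ and $\Gamma\log(1/\lambda)=o(n)$. For each fixed $\chi\in(\chi_R,1)$, the probability under \eqref{eq:exact} that $\theta_1$ or $m(\theta_1,1)$ resolves any mode at level $\chi$ is $o(1)$.
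\end{corollary}

\section{Discussion and Conclusion}

Feature magnification and mode collapse are usually attributed to the way guidance combines two flows. In the models studied here they come from the limited resolution of the conditional model. When that model is pushed to produce more detail than it resolves, modes of large norm answer in place of typical ones, whichever sampler is used. Guidance, with a suitable noise level or interval, loses only what this mechanism forces. Further improvement then requires a better conditional model or exponentially many resources. Appendix~\ref{app:limits} describes the scope of these conclusions.

\appendix
\section{Extended Prior Work}\label{app:prior}

\paragraph{What guidance samples.} Guidance does not sample the tilted density that motivated it \citep{bradley}. \citet{jiang} give its law as a path-integral correction to that density, in line with the Feynman--Kac approach of \citet{skreta}. Theorem~\ref{thm:density} is a calculation of the same kind, made relative to the magnified mixture of \citet{pfrommer}. That choice reduces the correction to a radial term. The common-radius identity and the initialization $\Nor(0,\gamma I)$ are both due to them. The fact that the denoiser does not depend on $\tau$ on a sphere is also used in stochastic localization on the hypercube \citep{eldan}.

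\paragraph{Fidelity and diversity.} In specific mixtures, guidance lowers entropy \citep{wu}, pushes samples to extreme points \citep{chid}, and suppresses weak modes \citep{jin}. \citet{xu} approximate $p^{(\gamma)}$ by rescaling the score and justify this for well-separated modes. Theorem~\ref{thm:minimax} shows that no efficient method has such a guarantee for all mixtures. \citet{karras} and \citet{backour} give empirical evidence that the gain from guidance depends on the weakness of the reference model. The proof of Corollary~\ref{cor:exact} tracks the class probability along the guided diffusion, as do \citet{lijiao}.

\paragraph{Exponentially many modes.} Random energy calculations describe when the denoiser condenses on one data point \citep{biroli,lm}. \citet{ventura} apply them heuristically to guidance with exponentially many unimodal classes. These works follow prescribed dynamics, whereas Theorem~\ref{thm:random} covers all adaptive algorithms. Theorem~\ref{thm:interval} uses soft covering \citep{hv}, and the fact that the unguided diffusion transports quadratic tilts of the data distribution \citep{bruna}.

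\paragraph{Lower bounds for diffusion sampling.} Hiding a random codebook from score queries is the method of \citet{xun} and later work \citep{acc,settle}. Those results bound the number of queries needed to sample the model's own distribution, a task that has polynomial cost. \citet{gupta} prove cryptographic hardness of posterior sampling. Our lower bounds also couple the sampler to a run that is independent of the hidden modes. The new ingredient is that a small set of visible modes shields the others, at a threshold that guidance matches.

\section{Limitations and Extended Discussion}\label{app:limits}

We model low fidelity as Gaussian blur, and the errors of trained networks need not have this form. The lower bounds are asymptotic and use exponentially many modes. They do not apply to mixtures whose modes the model already separates, or to samplers with additional information about the clean data, such as a reward model. We report no experiments.

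The optimality statements concern particular forms of guidance against the Gaussian reference of \citet{pfrommer}. Theorem~\ref{thm:minimax} uses matched noise, and Theorem~\ref{thm:interval} uses an early interval and a final denoising step. We do not claim that constant guidance with standard noise is optimal. Theorem~\ref{thm:minimax} also leaves open the case $\Delta=O(\log n)$.

\section{Deferred proofs}\label{app:proofs}

\subsection{The guided density}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Let $g_\alpha(x)=\Nor(x;0,\gamma I)Z(\alpha x,\alpha^2)$, and evaluate $m$ and $M$ at $(\alpha x,\alpha^2)$. Differentiating term by term gives
\[
\partial_\alpha g_\alpha=g_\alpha\,(x^\top m-\alpha M),\qquad
\nabla\cdot(\gamma m\,g_\alpha)=g_\alpha\,(-x^\top m+\gamma\alpha M).
\]
The sum of these expressions is $(\gamma-1)\alpha Mg_\alpha$. The density of $x_\alpha$ solves the continuity equation with velocity $\gamma m$ and equals $g_0$ at $\alpha=0$. Its ratio to $g_\alpha$ therefore has logarithmic derivative $-(\gamma-1)\alpha M$ along trajectories, so $q=g_1e^{-(\gamma-1)\bar M/2}$. Completing the square gives
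\begin{equation}\label{eq:g1}
g_1(x)=\sum_k\pi_k\Nor(x;\gamma\mu_k,\gamma I)\,e^{(\gamma-1)\|\mu_k\|^2/2},
\end{equation}
which proves \eqref{eq:density}. Since $\bar M$ lies between the smallest and largest $\|\mu_k\|^2$, we obtain \eqref{eq:sandwich} for the flow.

For the diffusion, $m$ is bounded. By Girsanov's theorem its path law has density $\exp(\int_0^1m^\top\rd\theta-\frac\gamma2\int_0^1\|m\|^2\rd\tau)$ with respect to the law of $\sqrt\gamma B$. We have $\partial_\tau\log Z=-M/2$ and $\nabla_\theta\cdot m=M-\|m\|^2$, so It\^o's formula gives
\[
\rd\log Z=m^\top\rd\theta+\tfrac\gamma2(M-\|m\|^2)\rd\tau-\tfrac12M\,\rd\tau.
\]
The path density is thus $Z(\theta_1,1)\exp(-\frac{\gamma-1}2\int_0^1M\,\rd\tau)$. Hence $\theta_1$ has density $g_1$ times a conditional expectation of this exponential. Equation \eqref{eq:g1} again gives \eqref{eq:sandwich}.
\end{proof}

The next lemma is the usual Girsanov discretization argument \citep{chen}.

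\begin{lemma}[Discretization]\label{lem:euler}
Suppose that $\max_k\|\mu_k\|^2=O(n)$. Consider \eqref{eq:sde} with fixed $\varsigma$ and a fixed piecewise constant strength. Its Euler scheme with $n^4$ steps can be simulated exactly with any budget $N\ge n^4$. The divergence of the Euler output from the exact output is $O(1/n)$.
\end{lemma}

\begin{proof}
Use steps of length $h=O(n^{-4})$, on a grid containing the jumps of the strength. The noise in an answer adds variance $\gamma^2h^2/N^2\le\varsigma h$ to a step, and we reduce the injected variance by this amount. The derivatives of $m$ are posterior covariances, so $\|\nabla_\theta m\|_{\rm op}=O(n)$ and $\|\partial_\tau m\|=O(n^{3/2})$. Within a step, the interpolated Euler path has mean squared displacement $O(nh)$. The mean squared error of the drift is therefore $O(n^3h)$, and Girsanov's theorem bounds the divergence by a constant multiple of it.
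\end{proof}

\subsection{Shielded modes cannot be found}

Let $T(z)$ be the probability that a uniform unit vector in $\R^n$ has first coordinate at least $z$. That coordinate has density proportional to $(1-z^2)^{(n-3)/2}$. Uniformly on compact subsets of $(0,1)$, it follows that
\begin{equation}\label{eq:cap}
\log T(z)=\tfrac n2\log(1-z^2)+O(\log n).
\end{equation}
In particular, if $K=\lceil e^{nR}\rceil$ and $\chi\in(\chi_R,1)$ is fixed, then $KT(\chi)\le e^{-cn}$.

\begin{lemma}[Shielding]\label{lem:shield}
Fix $R>0$ and $\chi\in(\chi_R,1)$. Let $p$ have $K=\lceil e^{nR}\rceil$ equally weighted modes, drawn independently from a rotation-invariant law $\nu$ with $\nu(\{0\})=0$ and $K\nu(\|x\|>n)\le e^{-n}$. Let $A$ be a centered ball of radius at most $n$ with $\nu(A)\ge1/2$, and let $\eta\in(0,1)$. Suppose that for every $f=f_{\theta,\tau}$ with $\tau\in[0,1]$ there are $y_0,y_1>0$, measurable in $(\theta,\tau)$, such that
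\begin{equation}\label{eq:shield}
K\nu(A\cap\{f>y_0\})\le\eta,\qquad K\nu(f\ge y_1)\ge n^3,\qquad y_1K\nu(f\ge y_1)\ge y_0/\eta.
\end{equation}
Then any sampler with budget $N$ resolves a mode in $A$ at level $\chi$ with probability $O(N^2n^2\eta^{1/4})+e^{-cn}$.
\end{lemma}

The first condition bounds the contribution to a query of each mode in $A$. The other two make the total much larger than this bound. The existence of $y_0$ and $y_1$ is unaffected if $f$ is multiplied by a constant.

\begin{proof}
We may assume that $\zeta:=2n\eta^{1/4}\le1$, since otherwise the claim is trivial.

\textbf{A lower bound for all queries at once.} The sets $\{f\ge y\}$ are preimages of half-spaces under $x\mapsto(x,\|x\|^2)$, so they form a class of VC dimension at most $n+2$. Let $\nu_K$ be the empirical law of the modes. The relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl} states that, for a class of VC dimension $d$,
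\[
\Pr\Bigl(\sup_{E}\frac{\nu(E)-\nu_K(E)}{\sqrt{\nu(E)}}>u\Bigr)\le4(2K+1)^de^{-Ku^2/4}.
\]
Take $u^2=n^3/(4K)$. Outside an event of probability $e^{O(n^2)-n^3/16}$, every set in our class with $K\nu(E)\ge n^3$ has $\nu_K(E)\ge\nu(E)/2$. Let $\mathcal G$ be the event that this holds and that all modes have norm at most $n$. Then $\Pr(\mathcal G^c)\le e^{-cn}$, and on $\mathcal G$,
\begin{equation}\label{eq:floor}
\textstyle\sum_kf(\mu_k)\ge y_0/(2\eta)\qquad\text{for every query}.
\end{equation}

\textbf{A surrogate for one query.} Let $\mathcal I=\{k:\mu_k\in A\}$, and let $\mathcal F$ be generated by $\mathcal I$ and the modes outside $A$. Given $\mathcal F$, the modes in $A$ are independent with law $\nu_A=\nu(\cdot\mid A)$. For a fixed query define two vectors in $\R\times\R^n$,
\[
U=\sum_kf(\mu_k)(1,\mu_k),\qquad
\tilde U=\sum_{k\notin\mathcal I}f(\mu_k)(1,\mu_k)+|\mathcal I|\int_{\{f\le y_0\}}f(x)(1,x)\,\nu_A(\rd x).
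\]
Write $U=(U_0,U_1)$. The noiseless answer is $(\log(U_0/K),U_1/U_0)$. Define the \emph{surrogate answer} by the same formula with $\tilde U$, and as $0$ if $\tilde U_0=0$. It depends only on $\mathcal F$ and the query.

Let $U^\circ$ be $U$ with the terms having $k\in\mathcal I$ and $f(\mu_k)>y_0$ removed. Then $\Pr(U^\circ\ne U\mid\mathcal F)\le2\eta$ and $\E[U^\circ\mid\mathcal F]=\tilde U$. By independence,
\[
\E\bigl[\|U^\circ-\tilde U\|^2\mid\mathcal F\bigr]\le|\mathcal I|(1+n^2)\int_{\{f\le y_0\}}f^2\,\rd\nu_A\le2n^2y_0\tilde U_0.
\]
So with conditional probability at least $1-2\eta-\eta^{1/2}$,
\begin{equation}\label{eq:good}
\|U-\tilde U\|^2\le2n^2\eta^{-1/2}y_0\tilde U_0.
\end{equation}
On $\mathcal G$, \eqref{eq:floor} and \eqref{eq:good} give $\|U-\tilde U\|\le\zeta(U_0\tilde U_0)^{1/2}$. This forces $\tilde U_0>0$. Since $|\log a|\le|a^{1/2}-a^{-1/2}|$, it also gives $|\log(U_0/\tilde U_0)|\le\zeta$. Moreover
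\[
\frac{U_1}{U_0}-\frac{\tilde U_1}{\tilde U_0}=\frac{U_1-\tilde U_1}{\tilde U_0}+\frac{U_1}{U_0}\cdot\frac{\tilde U_0-U_0}{\tilde U_0}
\]
has norm at most $(1+n)\zeta e^{\zeta/2}$. The true and surrogate answers thus differ by $O(n^2\eta^{1/4})$.

\textbf{Adaptive queries.} Given all the modes, run two copies of the sampler with the same internal randomness. One receives true answers and the other surrogate answers, each with the noise of Definition~\ref{def:budget}. While the transcripts agree, couple the next two noisy answers maximally. They differ with probability at most $N$ times the distance between their centers.

The law of the surrogate transcript given the modes depends only on $\mathcal F$. Its queries and its output are therefore conditionally independent of the modes in $A$, given $\mathcal F$. Hence the probability bound for \eqref{eq:good} applies to each of its $N$ queries. The two runs differ with probability at most
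\[
\Pr(\mathcal G^c)+N(2\eta+\eta^{1/2})+O(N^2n^2\eta^{1/4}).
\]
Finally, given $\mathcal F$ and the surrogate output, each mode in $A$ has a uniform direction. That output resolves one of them with probability at most $KT(\chi)\le e^{-cn}$.
\end{proof}

\subsection{Thin shells}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The hypotheses imply $\log n=o(\Delta)$.

\textbf{Proof of (b).} Put $\xi=\varepsilon/7$, $t=\gamma-\xi$ and $d=\gamma-1-6\xi>0$. Let $R=\frac12\log(1+vt)$, so that $\chi_R=\chi(t)<\chi(\gamma)$, and fix $\chi$ strictly between these levels. Let $r=\sqrt{vn}$ and $r'=\sqrt{vn+2\Delta}$, and let $\sigma_r$ be the uniform law on the sphere of radius $r$. Draw $K=\lceil e^{nR}\rceil$ modes independently from
\[
\nu=(1-e^{-d\Delta})\,\sigma_r+e^{-d\Delta}\,\sigma_{r'}.
\]
Let $A$ be the closed ball of radius $r$, and $S$ the set of modes outside it. Since $Ke^{-d\Delta}\to\infty$, we have $|S|/K\le2e^{-d\Delta}\le e^{-(\gamma-1-\varepsilon)\Delta}$ with probability $1-o(1)$.

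We verify \eqref{eq:shield} with $\eta=e^{-\xi\Delta/2}$. Set $L=n\chi_R/(1-\chi_R^2)$, and note that $L\chi_R=nvt$. For a fixed real $a$ put $z_a=\chi_R-a\Delta/L$. Taylor expansion of \eqref{eq:cap} gives
\begin{equation}\label{eq:count}
\log\bigl(KT(z_a)\bigr)=a\Delta+O(\Delta^2/n+\log n)=(a+o(1))\Delta.
\end{equation}
Given a query, define $\beta\ge0$ by $\|\theta\|r=\beta L$, and let
\[
y_0=\exp\bigl(\|\theta\|r\,z_{-\xi}-\tau r^2/2\bigr).
\]
Then $K\nu(A\cap\{f>y_0\})\le KT(z_{-\xi})\le\eta$. We choose $y_1$ according to the size of $\beta$. None of the $o(1)$ terms below depends on the query.

If $\beta\le1-\xi$, we use the inner sphere and let $y_1=\exp(\|\theta\|r\,z_2-\tau r^2/2)$. Then $K\nu(f\ge y_1)\ge\frac12KT(z_2)=e^{(2+o(1))\Delta}$, and $y_1/y_0=e^{-\beta(2+\xi)\Delta}$. Since $2-(1-\xi)(2+\xi)\ge\xi$, the remaining two conditions hold.

If $\beta>1-\xi$, we use the outer sphere and let $y_1=\exp(\|\theta\|r'z_{d+\xi}-\tau r'^2/2)$. Then
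\[
K\nu(f\ge y_1)\ge e^{-d\Delta}KT(z_{d+\xi})=e^{(\xi+o(1))\Delta},
\]
so it suffices to show that $y_1\ge y_0$. From $r'/r=1+(1+o(1))\Delta/(vn)$ and $L\chi_R=nvt$ we get
\[
L\Bigl(\frac{r'}r z_{d+\xi}-z_{-\xi}\Bigr)=(t-d-2\xi+o(1))\Delta=(1+3\xi+o(1))\Delta.
\]
Because $\tau\le1$ and $\xi\le1/2$, for large $n$ we have
\[
\log\frac{y_1}{y_0}=\beta L\Bigl(\frac{r'}r z_{d+\xi}-z_{-\xi}\Bigr)-\tau\Delta\ge\bigl((1-\xi)(1+2\xi)-1\bigr)\Delta\ge0.
\]
Lemma~\ref{lem:shield} now bounds the probability of resolving a mode outside $S$ by $O(N^2n^2e^{-\xi\Delta/8})+e^{-cn}=o(1)$.

\textbf{Proof of (a).} Fix a sampler $\mathcal A$. Let $E$ be the set of points that resolve no mode outside $S$ at level $\chi$. By (b) and Markov's inequality, some realization $p$ has both $|S|/K\le e^{-(\gamma-1-\varepsilon)\Delta}$ and $\mathcal A(p)(E)=1-o(1)$. By Gaussian concentration, a sample of $p^{(\gamma)}$ resolves its own mode except with probability $e^{-cn}$. Thus $p^{(\gamma)}(E)\le|S|/K+e^{-cn}$. The data processing inequality gives
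\[
\KL(\mathcal A(p)\|p^{(\gamma)})\ge\mathcal A(p)(E)\log\frac1{p^{(\gamma)}(E)}-\log2\ge(\gamma-1-\varepsilon-o(1))\Delta .
\]
Since $\varepsilon$ is arbitrary, this proves the lower bound. For the upper bound, let $\mathcal A$ be the rescaled Euler scheme and let $q_\gamma$ be the density of the rescaled exact output. By Lemma~\ref{lem:euler} and \eqref{eq:sandwich},
\[
\KL(\mathcal A(p)\|p^{(\gamma)})\le\KL(\mathcal A(p)\|q_\gamma)+\sup_x\log\frac{q_\gamma(x)}{p^{(\gamma)}(x)}\le O(1/n)+(\gamma-1)\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
We extrapolate the denoiser to all $\tau\le\gamma$. Let $J=\lceil2e^{\gamma+1}\Delta\rceil$, and expand $(1-u)^{\tau J}=\sum_jb_ju^j$. Cauchy's estimate on $|u|=1/2$ gives $|b_j|\le e^{\gamma J}2^j$. For $y\in[0,\Delta]$ substitute $u=1-e^{-y/J}$, which satisfies $0\le2u\le e^{-\gamma-1}$. Truncating the series at degree $J$ gives coefficients $a_j=a_j(\tau)$ with
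\[
\Bigl|e^{-\tau y}-\sum_{j=0}^Ja_je^{-jy/J}\Bigr|\le e^{-J},\qquad\sum_j|a_j|\le e^{O(J)}.
\]
Put $y_k=(\|\mu_k\|^2-vn)/2\in[0,\Delta]$ and
\[
U(\tau)=\sum_kw_k(\theta,0)e^{-\tau y_k}(1,\mu_k)=e^{\tau vn/2}\,\frac{Z(\theta,\tau)}{Z(\theta,0)}\,\bigl(1,m(\theta,\tau)\bigr).
\]
Except with probability $e^{-cn}$, the $J+1$ queries $(\theta,j/J)$ determine every $U(j/J)$ to within $O(n^2/N)$. They then determine $U(\tau)$ to within $O(ne^{-J}+n^2e^{O(J)}/N)$. The first coordinate of $U(\tau)$ is at least $e^{-\gamma\Delta}$, and $J\ge(\gamma+1)\Delta$. So for $N=e^{C\Delta}$ with $C$ large we obtain $m(\theta,\tau)$ to within $O(n^3e^{-\Delta})$. After projection onto the ball of radius $\sqrt{vn+2\Delta}$, this estimate has mean squared error $o(1)$, uniformly in $(\theta,\tau)$.

Use it in $n^4$ Euler steps for the diffusion of Proposition~\ref{prop:sl} on $[0,\gamma]$, and output $\theta_\gamma/\gamma$. The exact diffusion gives the law $p^{(\gamma)}$, and the Girsanov bound in Lemma~\ref{lem:euler} gives divergence $o(1)$.
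\end{proof}

\subsection{Random mixtures}

Let $\nu=\Nor(0,vI)$ and $s_\tau=v/(1+v\tau)$. Tilting $\nu$ by $f_{\theta,\tau}$ gives the Gaussian $\nu_{\theta,\tau}=\Nor(\bar m,s_\tau I)$, with mean $\bar m=s_\tau\theta$ and normalizing constant $\bar Z=(1+v\tau)^{-n/2}e^{s_\tau\|\theta\|^2/2}$. Both the converse and the achievability come from the identity
\begin{equation}\label{eq:kl}
\KL(\nu_{\theta,\tau}\|\nu)=\frac n2\Bigl(\frac{\E_{\nu_{\theta,\tau}}\|x\|^2}{vn}-1+\log(1+v\tau)\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We apply Lemma~\ref{lem:shield} with $A=\{\|x\|^2\le\rho vn\}$. Its conditions on $\nu$ and $A$ hold for large $n$, and it remains to verify \eqref{eq:shield} with an exponentially small $\eta$.

Let $\xi\in(0,R)$ be a small constant. Given a query $f$, let $\nu_\beta=\nu_{\beta\theta,\beta\tau}$, which is proportional to $f^\beta\nu$. If $\KL(\nu_1\|\nu)\le n(R-\xi)$, set $\beta=1$. Otherwise let $\beta\in(0,1)$ be the least value with $\KL(\nu_\beta\|\nu)=n(R-\xi)$. Write $D=\KL(\nu_\beta\|\nu)$ and $\ell=\log(\rd\nu_\beta/\rd\nu)$, and rescale $f$ so that $f^\beta=e^\ell$.

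Since $D\le nR$, the mean of $\nu_\beta$ has squared norm at most $2vRn$. Rotate so that all its coordinates are equal. Under $\nu_\beta$, both $\ell$ and $\|x\|^2$ are then sums of $n$ independent quadratic polynomials of standard Gaussians, with bounded coefficients. Bernstein's inequality gives $c_0=c_0(v,R)>0$ such that, for $0<u\le1$,
\begin{equation}\label{eq:bern}
\nu_\beta(|\ell-D|\ge un)\le2e^{-c_0u^2n},\qquad
\nu_\beta\bigl(\|x\|^2\le\E_{\nu_\beta}\|x\|^2-uvn\bigr)\le2e^{-c_0u^2n}.
\end{equation}
Put $\delta=\min\{1,\rho_*-\rho\}$. Choose $\xi<\min\{R,\delta/4,c_0\delta^2/12\}$, then $0<u<\min\{\xi/6,c_0\xi^2/16\}$, and set $\eta=4e^{-un}$. Define $y_1$ by $y_1^\beta=e^{D-un}$. For large $n$,
\begin{equation}\label{eq:many}
K\nu(f\ge y_1)\ge Ke^{-D-un}\nu_\beta(|\ell-D|\le un)\ge\tfrac12Ke^{-D-un}\ge\tfrac12e^{(\xi-u)n}\ge n^3.
\end{equation}

Suppose that $\beta=1$, and let $y_0=Ke^{-3un}$. By \eqref{eq:many}, $y_1K\nu(f\ge y_1)\ge\frac12Ke^{-2un}\ge y_0/\eta$. Also $\log y_0\ge D+\xi n/2$, so
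\[
K\nu(f>y_0)\le\frac K{y_0}\,\nu_1(f>y_0)\le2e^{3un-c_0\xi^2n/4}\le\eta.
\]

Suppose that $\beta<1$, and define $y_0$ by $y_0^\beta=e^{D-2un}$. Then $y_1/y_0\ge e^{un}$, which gives the third condition. By \eqref{eq:kl} and $\beta\tau\le1$,
\[
\frac{\E_{\nu_\beta}\|x\|^2}{vn}=1+2(R-\xi)-\log(1+v\beta\tau)\ge\rho_*-2\xi\ge\rho+\delta/2.
\]
By \eqref{eq:bern}, $\nu_\beta(A)\le2e^{-c_0\delta^2n/4}\le2e^{-3\xi n}$. Hence
\[
K\nu(A\cap\{f>y_0\})\le Ke^{-D+2un}\nu_\beta(A)\le4e^{(2u-2\xi)n}\le\eta.\qedhere
\]
\end{proof}

\begin{lemma}[Soft Covering]\label{lem:soft}
Fix $\xi>0$. Let $\tau\in[0,1]$, let $\theta\sim\Nor(0,VI)$ be independent of the modes, and put $\rho=(s_\tau^2V+s_\tau)/v$. If $\rho-1+\log(1+v\tau)\le2(R-\xi)$, then, uniformly in $\tau$ and $V$,
\[
\E|Z/\bar Z-1|+\E\|m-\bar m\|^2\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
Let $h=f_{\theta,\tau}/\bar Z$ and $\mathcal E=\|(Z/\bar Z)(1,m)-(1,\bar m)\|$. Given $\theta$, the vector $(Z/\bar Z)(1,m)$ is the average of the $K$ independent vectors $h(\mu_k)(1,\mu_k)$, each with mean $(1,\bar m)$. Split these according to whether $h(\mu_k)$ exceeds $y=Ke^{-\xi n/2}$. Bound the large part by its first moment and the small part by its variance. With $x\sim\nu_{\theta,\tau}$ given $\theta$, this yields
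\[
\E\,\mathcal E\le2\,\E\bigl[\|(1,x)\|\mathbf 1_{h(x)>y}\bigr]+\bigl(\tfrac yK\,\E\|(1,x)\|^2\bigr)^{1/2}.
\]
The hypothesis bounds $V$, and $\E\|x\|^2=\rho vn$. The pairs $(\theta_i,x_i)$ are independent and Gaussian, and $\log h(x)$ is a sum of quadratic polynomials in them. By \eqref{eq:kl} its mean is at most $n(R-\xi)$. Bernstein's inequality gives $\Pr(h(x)>y)\le e^{-cn}$, and Cauchy--Schwarz gives $\E\,\mathcal E\le e^{-cn}$. This proves the first bound.

For the second, let $L=1+\max_k\|\mu_k\|+\|\bar m\|$. Then $\|m-\bar m\|\le L\min\{1,\mathcal E\}$, and $\E L^4=O(n^2)$ because $\log K=O(n)$. Hence $\E\|m-\bar m\|^2\le(\E L^4)^{1/2}(\E\,\mathcal E)^{1/2}\le e^{-cn}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
\textbf{The guided interval.} Let $\gamma(\tau)$ be the schedule, and consider the linear diffusion obtained by replacing $m$ with $\bar m$. It is independent of the modes. Its law at time $\tau$ is $\Nor(0,V(\tau)I)$, where $V'=2\gamma(\tau)s_\tau V+1$ and $V(0)=0$. Put $\rho(\tau)=(s_\tau^2V+s_\tau)/v$. Since $s_\tau'=-s_\tau^2$, we have $v\rho'=2(\gamma(\tau)-1)s_\tau^3V$. Thus $\rho(\tau)$ is nondecreasing, and it is constant after $\tau_1$. Moreover
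\[
V(\tau_1)=\int_0^{\tau_1}\Bigl(\frac{1+v\tau_1}{1+v\tau}\Bigr)^{2\gamma}\rd\tau=\frac{(1+v\tau_1)^{2\gamma}-(1+v\tau_1)}{v(2\gamma-1)}.
\]
This gives $\rho(\tau_1)=\rho_\gamma$, and the integral shows that $\rho_\gamma$ increases strictly to infinity with $\gamma$.

By hypothesis, Lemma~\ref{lem:soft} applies at all $\tau\le\tau_1$ with a common $\xi$. Given the modes, the divergence of the linear path law from the guided path law on $[0,\tau_1]$ is $\frac{\gamma^2}2\int_0^{\tau_1}\E\|m-\bar m\|^2\rd\tau$, where the expectation is under the linear law. Its average over the modes is at most $e^{-cn}$. By Pinsker's inequality, the law of $\theta_{\tau_1}$ is within expected total variation distance $e^{-cn}$ of $\Nor(0,V(\tau_1)I)$.

\textbf{The unguided interval.} Define $t_1$ by $1/t_1=1/V(\tau_1)+s_{\tau_1}$. Then $1/s_{\tau_1}-t_1=1/(v\rho_\gamma)$, and so $t_1=\tau_1+\kappa$. Completing the square gives
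\begin{equation}\label{eq:tilt}
\frac{Z(\theta,\tau_1)}{\bar Z(\theta,\tau_1)}\,\Nor(\theta;0,V(\tau_1)I)=Y\sum_k\pi_k^\kappa\,\Nor(\theta;t_1\mu_k,t_1I),\qquad
Y:=\frac{\rho_\gamma^{-n/2}}K\sum_ke^{\kappa\|\mu_k\|^2/2}.
\end{equation}
By Lemma~\ref{lem:soft}, the left side is within expected $L^1$ distance $e^{-cn}$ of $\Nor(0,V(\tau_1)I)$. Integrating gives $\E|Y-1|\le e^{-cn}$. The law of $\theta_{\tau_1}$ is therefore exponentially close to $\sum_k\pi_k^\kappa\Nor(t_1\mu_k,t_1I)$.

The function $m(\theta,\tau)$ is exactly the denoiser at time $\tau+\kappa$ of the mixture with weights $\pi^\kappa$. Apply Proposition~\ref{prop:sl} to that mixture between the times $t_1$ and $1+\kappa$. Since a Markov evolution does not increase total variation distance, this proves \eqref{eq:closed}.

\textbf{Proof of (a).} If $\rho_\gamma<\rho_*$, Lemma~\ref{lem:soft} applies on all of $[0,1]$. By the first step, up to an error $e^{-cn}$ we may take $X\sim\Nor(0,V(1)I)$ to be independent of the modes. The lemma at $\tau=1$ gives $\|\hat X-s_1X\|\le e^{-cn}$ except with probability $e^{-cn}$. As $\|X\|\ge1$ except with probability $e^{-cn}$, the directions of $X$ and $\hat X$ then differ by $o(1)$. Let $\chi'=(\chi+\chi_R)/2$. If either point resolves a mode at level $\chi$, then $X$ does so at level $\chi'$. This has probability at most $KT(\chi')\le e^{-cn}$.

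\textbf{Proof of (b).} By \eqref{eq:closed} we may take $k\sim\pi^\kappa$ and $X\sim\Nor((1+\kappa)\mu_k,(1+\kappa)I)$. Multiply the joint law of the modes, $k$ and $X$ by the density $Y$. This changes it by at most $e^{-cn}$ in total variation. Under the new law, $k$ is uniform, $\mu_k\sim\Nor(0,\rho_\gamma vI)$, and the other modes have law $\nu$ and are independent of $(\mu_k,X)$. The law of large numbers gives $\|\mu_k\|^2=(\rho_\gamma+o(1))vn$. Since $Y\to1$ in probability and $\kappa\rho_\gamma v=\rho_\gamma-1$,
\[
-\log\pi_k^\kappa=\log K+\tfrac n2\log\rho_\gamma+\log Y-\tfrac\kappa2\|\mu_k\|^2=n\bigl(H(\rho_\gamma)+o(1)\bigr).
\]
Given $X$, the mode $\mu_k$ has law $\nu_{X,1}$. Let $h=f_{X,1}/\bar Z(X,1)$. By \eqref{eq:kl} and the law of large numbers over coordinates,
\[
\tfrac1n\log h(\mu_k)\to\tfrac12\bigl(\rho_\gamma-1+\log(1+v)\bigr)=R+\tfrac12(\rho_\gamma-\rho_*)>R.
\]
On the other hand, $\E\sum_{j\ne k}h(\mu_j)=K-1$. Markov's inequality gives $1-w_k(X,1)\le e^{-cn}$ with probability $1-o(1)$. All modes have norm $O(\sqrt n)$ with probability $1-o(1)$, so $\|\hat X-\mu_k\|\le e^{-cn}$.
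\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $Z^{\mathrm u}\ge\lambda Z$ be the function $Z$ of the unconditional mixture, and put $F=\log(Z/Z^{\mathrm u})$. Then $F(0,0)=0$, $F\le\log(1/\lambda)$ and $\nabla F=m-m^{\mathrm u}$. With unit noise, It\^o's formula gives $\rd\log Z=m^\top\rd\theta-\frac12\|m\|^2\rd\tau$, and likewise for $Z^{\mathrm u}$. Along \eqref{eq:exact},
\[
\rd F=\bigl(\gamma(\tau)-\tfrac12\bigr)\|\nabla F\|^2\rd\tau+\nabla F^\top\rd B.
\]
Given the two mixtures, $\nabla F$ is bounded, so $\E\int_0^1(\gamma(\tau)-\frac12)\|\nabla F\|^2\rd\tau\le\log(1/\lambda)$. By Girsanov's theorem, the divergence of the guided path law from the unguided one is
\[
\tfrac12\,\E\int_0^1(\gamma(\tau)-1)^2\|\nabla F\|^2\rd\tau\le\tfrac\Gamma2\log(1/\lambda)=o(n).
\]
The same bound holds for the joint laws of the mixtures and the path. Without guidance, the event in the statement has probability at most $e^{-cn}$, by Theorem~\ref{thm:interval}(a) with $\gamma=1$. By data processing, its probability under guidance is at most $(o(n)+\log2)/(cn)=o(1)$.
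\end{proof}

\end{document}
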